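# Eigenvalue clustering and the complexity of nonconvex minimization along curved ravines

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to one logarithmic factor, how much a gap in the Hessian spectrum helps deterministic methods to reach $\|\nabla f\|\le\varepsilon$ in arbitrary dimension. The objective is of class $C^2$ and need not be convex. Nothing is assumed about eigenvectors or third derivatives. Near the initial level set, each eigenvalue either lies in a cluster $[L/\chi,L]$ or has modulus at most $b_0\max\{1,\|\nabla f\|/\varepsilon\}^{\alpha}$, this bound being continued linearly once it reaches $L$. The gap may therefore close as the gradient grows, as it does in a curved valley. Let $\kappa=L/b_0\ge2$ and $T=b_0\Delta/\varepsilon^2$, where $\Delta$ bounds the initial optimality gap. For a large fixed $\chi$ and large $T$, the complexity is $\Theta(T\log\kappa)$ if $\alpha=1$. Up to a factor $\log\kappa$, it is $T\kappa^{(\alpha-1)/(2\alpha)}$ if $1<\alpha\le3$ and $T\kappa^{(\alpha-2)/\alpha}$ if $\alpha\ge3$. The case $\alpha=1$ includes quadratic penalty functions of regular equality constraints. Even in that case, every conjugate gradient method whose iterates stay in the initial level set needs $\Omega(T^{3/4}\kappa^{1/4})$ iterations in the worst case when $T\le\kappa$.

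**Keywords** Unconstrained optimization · Eigenvalue clustering · Ravine method · Conjugate gradient method · Worst-case complexity

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice continuously differentiable, with gradient $g$ and Hessian $H$. Starting from $x_0$ with $f(x_0)-\inf f\le\Delta$, we seek a point satisfying

$$\|g(x)\|\le\varepsilon. \tag{1.1}$$

For large $n$ this is commonly done by nonlinear conjugate gradient methods. Livieris, Tampakas and Pintelas [13] proposed one such method, ADHCG, which blends the Dai–Yuan [5] and Hestenes–Stiefel [9] parameters so as to imitate the self-scaling memoryless BFGS update. They proved global convergence. They left for future work the method's sensitivity to ill conditioning on problems with clustered Hessian eigenvalues, in the spirit of the experiments of Zou et al. [19].

Behind this lies a more basic question. On a quadratic, clustering can make the condition number almost irrelevant. Can any gradient method obtain the same benefit on a general function?

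Without clustering, the complexity of (1.1) under $\|H\|\le L$ is $\Theta(L\Delta/\varepsilon^2)$ [2]. The improved bounds for Lipschitz Hessians remain polynomial in $L$ [1]. Luenberger [14] exploited the two groups of eigenvalues of a penalty function to obtain an asymptotic rate. Oymak [16] and Goujaud et al. [8] analysed cyclical stepsizes for spectra with a gap; the guarantees in [8] are local when $f$ is not quadratic. Davis, Drusvyatskiy and Jiang [6] alternated short and long steps near a degenerate minimizer. Su, Zhang and Zhao [17] treated a fixed spectral gap around zero.

The closest work is that of Kelner et al. [11]. They obtained global bounds that are polylogarithmic in the overall condition number, for sums of strongly convex functions on fixed orthogonal subspaces. The valleys of such functions are straight. In a curved valley the eigenvectors turn, and the small eigenvalues grow as one climbs the walls, so that no fixed gap of the required size exists.

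Here we allow the gap to close. Every eigenvalue $\lambda$ of $H(x)$ is required to satisfy

$$|\lambda|\le b(\|g(x)\|)\qquad\text{or}\qquad L/\chi\le\lambda\le L, \tag{1.2}$$

where $\chi\ge1$ is fixed and the nondecreasing function $b$ is described in Section 2. Put

$$b_0=b(\varepsilon),\qquad \kappa=L/b_0,\qquad T=b_0\Delta/\varepsilon^2,$$

so that the classical bound is $T\kappa$. Suppose that $b(G)=b_0(G/\varepsilon)^\alpha$ between the values $b_0$ and $L$, that $\kappa\ge 2$, and that $\chi$ and $T$ exceed absolute constants. We prove that the dimension-free complexity of deterministic first-order methods is as follows.

| Growth of the small eigenvalues | Number of evaluations |
|---|---|
| $\alpha=1$ | $\Theta(T\log\kappa)$ |
| $1<\alpha\le3$ | $T\kappa^{(\alpha-1)/(2\alpha)}$, up to a factor $\log\kappa$ |
| $\alpha\ge3$ | $T\kappa^{(\alpha-2)/\alpha}$, up to a factor $\log\kappa$ |

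Thus, among these profiles, linear growth is the exact threshold for logarithmic dependence on $\kappa$. It is also the growth found in penalty functions. However, the logarithmic bound is out of reach for descent conjugate gradient methods. For $T\le\kappa$, all of them, including ADHCG, need $\Omega(T^{3/4}\kappa^{1/4})$ iterations on a suitable penalty function.

Section 2 describes the function class and Section 3 the method. Section 4 contains its analysis, Section 5 the lower bounds, and Section 6 the conclusions.

## 2 Ravines and clustered eigenvalues

A simple ravine is $f(t,z)=\cos t+\frac L2(z-\sin t)^2$. On the line $t=\pi/2$,

$$g=(-1,\;L(z-1)),\qquad H=\operatorname{diag}(L(z-1),\;L).$$

The eigenvalues are $0$ and $L$ on the floor $z=1$. On the wall, the smaller one passes through every intermediate value, but it never exceeds $\|g\|$. This suggests the following definition.

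A *profile* is a continuous function $b:[0,\infty)\to(0,\infty)$, together with a number $G_*\ge\varepsilon$, such that

- $b$ is constant on $[0,\varepsilon]$;
- $b(G)/G$ is nondecreasing on $[\varepsilon,\infty)$;
- $b(G)=LG/G_*$ for $G\ge G_*$.

We associate with it the lengths

$$R(G)=\frac{\max\{G,\varepsilon\}}{b(G)},\qquad r=\frac{G_*}{L}.$$

The function $R$ is nonincreasing, $R\ge r$, and $G_*/\varepsilon\le\kappa$. The complexity will be governed by

$$Q=\max_{\varepsilon\le G\le G_*}\frac{\Delta}{G\sqrt{rR(G)}}. \tag{2.1}$$

The *power profile* with exponent $\alpha\ge1$ has $b(G)=b_0(G/\varepsilon)^\alpha$ on $[\varepsilon,G_*]$, with $G_*=\varepsilon\kappa^{1/\alpha}$. The quotient in (2.1) is then proportional to $G^{(\alpha-3)/2}$, so

$$Q=T\kappa^{(\alpha-1)/(2\alpha)}\quad(1\le\alpha\le3),\qquad Q=T\kappa^{(\alpha-2)/\alpha}\quad(\alpha\ge3). \tag{2.2}$$

The following picture motivates (2.1), although it is not used in the proofs. A floor of slope $G$ has radius of curvature at least of order $R(G)$. A tangential step of length $h$ therefore misses it by about $h^2/R(G)$. Gradient steps repair a miss of order $r$. One can thus take $h$ of order $\sqrt{rR(G)}$ and decrease $f$ by about $Gh$.

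The difficulty is that (1.2) concerns eigenvalues only. It provides no floor and no modulus of continuity for the eigenspaces.

## 3 A hybrid gradient and extrapolation method

By a *gradient step* we mean $v\mapsto v-g(v)/L$. The method extends a chord of the ravine and then descends by gradient steps. This idea is due to Gelfand and Tsetlin [7], and long steps followed by short ones also appear in [6, 11, 16]. Large gradients are handled by a normalized step, as in [18]. The integer $K$ below depends only on $\chi$, and $g_k=g(x_k)$.

**Algorithm 1**

**Step 1:** Choose $x_0$ and set $k=0$.

**Step 2:** Set $G=\|g_k\|$. If $G\le\varepsilon$, stop.

**Step 3:** If $G>G_*/K^7$, set $x_{k+1}=x_k-\dfrac{r}{2K^7}\dfrac{g_k}{G}$ and go to Step 7.

**Step 4:** Take up to $K^2$ gradient steps from $x_k$. If one of them reaches $\|g\|\le G/2$, call that point $x_{k+1}$ and go to Step 7. Otherwise let $v$ be the last point, and set

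$$\ell=\frac{2K^2G}{L},\qquad \Lambda=\frac{G_*}{K^6G},\qquad h=\frac{\sqrt{rR(2^{20}G)}}{K^3}.$$

**Step 5:** Set $\ell'=\min\{\Lambda\ell,h\}$ and $p=x_k+(\ell'/\ell)(v-x_k)$.

**Step 6:** Take gradient steps from $p$ until $\|g\|\le2^{10}G$. Call the resulting point $v$ and set $\ell=\ell'$. If $\ell<h$, return to Step 5. Otherwise set $x_{k+1}=v$.

**Step 7:** Increase $k$ by one and return to Step 2.

The method stores a fixed number of vectors and uses no function values. The values $f(x_k)$ will decrease, but $f(p)$ may be far above $f(x_0)$.

## 4 Convergence analysis

Let $\mathcal L=\{x:f(x)\le f(x_0)\}$, and let $B(x,\rho)$ denote a closed ball. The following assumptions hold throughout this section.

**Assumption 1** The function $f$ is of class $C^2$ and $f(x_0)-\inf f\le\Delta$.

**Assumption 2** For some profile $b$, condition (1.2) holds on $\mathcal N=\{x:\operatorname{dist}(x,\mathcal L)\le2R(\varepsilon)\}$.

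Since $R\ge r$, on $\mathcal N$ we have

$$\|H(x)\|\le\frac{\max\{G_*,\|g(x)\|\}}{r},\qquad H(x)\succeq-\frac{\max\{\varepsilon,\|g(x)\|\}}{r}I. \tag{4.1}$$

In particular, $\|H\|\le L$ wherever $\|g\|\le G_*$. We write

$$D(u,v)=f(u)-f(v)-g(v)^T(u-v).$$

We first turn the pointwise condition (1.2) into inequalities between distant points. Suppose that

$$\Gamma\ge\max\{\varepsilon,32\|g(x)\|\},\qquad 0<\rho\le R(\Gamma),\qquad B(x,\rho)\subset\mathcal N.$$

Put $\beta=\Gamma/\rho$, so that $\beta\ge b(\Gamma)$, and define

$$\Omega=\{u:\|u-x\|<\rho,\ \|g(u)\|<\Gamma\},\qquad A_t(u)=g(u)-g(x)+t(u-x).$$

Let $V(x,\Gamma,\rho)$ be the path component of $x$ in

$$\{u:\|u-x\|\le\rho/32,\ \|g(u)\|\le\Gamma/32\}.$$

This set plays the role of the floor of the ravine. Part (a) below is Hadamard's path-lifting argument, in the local form used by John [10].

**Lemma 4.1** *(a) Let $t=2\beta$, or let $t=-2\beta$ and $\beta\le L/(4\chi)$. Then $A_t$ has a $C^1$ right inverse $J:\{\|w\|<\Gamma/4\}\to\Omega$ satisfying*

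$$\|J(w)-x\|\le\|w\|/\beta,\qquad \|g(J(w))\|\le\|g(x)\|+3\|w\|. \tag{4.2}$$

*Moreover, $J(A_t(u))=u$ for all $u\in V(x,\Gamma,\rho)$.*

*(b) If $\beta\le L/(4\chi)$, then all $u,v\in V(x,\Gamma,\rho)$ satisfy*

$$-\beta\|u-v\|^2\le D(u,v)\le3\beta\|u-v\|^2+\frac{2\chi}{L}\|g(u)-g(v)\|^2. \tag{4.3}$$

*Proof* (a) On $\Omega$, the spectrum of $H$ lies in $[-\beta,\beta]\cup[L/\chi,L]$. Hence $\|(H+tI)^{-1}\|\le1/\beta$, and $A_t$ is a local diffeomorphism there.

Lift the segment $[0,w]$, starting from $x$. The lift has length at most $\|w\|/\beta<\rho/4$. Along it,

$$\|g\|\le\|g(x)\|+3\|w\|\le25\Gamma/32.$$

It therefore stays in a compact subset of $\Omega$ and extends over the whole segment. Its endpoint defines $J(w)$. Covering the lift by finitely many neighborhoods on which $A_t$ is invertible shows that $J$ is of class $C^1$.

On $V(x,\Gamma,\rho)$ we have $\|A_t\|\le\Gamma/8$. A path $\gamma$ in this set starting at $x$ and the path $J\circ A_t\circ\gamma$ are lifts of the same curve from the same point. They therefore coincide.

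(b) Put $q=A_t(u)-A_t(v)$ and $u_\theta=J(A_t(v)+\theta q)$. The field $A_t-A_t(v)$ is the gradient of $D(\cdot,v)+\frac t2\|\cdot-v\|^2$. Integrating it along $u_\theta$ gives

$$D(u,v)+\frac t2\|u-v\|^2=\int_0^1\theta\,q^T(H(u_\theta)+tI)^{-1}q\,d\theta .$$

For $t=2\beta$ the integral is nonnegative, which proves the left inequality.

For $t=-2\beta$, every eigenvalue of the inverse is at most $2\chi/L$. The integral is then at most

$$\frac\chi L\|q\|^2\le\frac{2\chi}L\|g(u)-g(v)\|^2+2\beta\|u-v\|^2,$$

which proves the right inequality. □

The next lemma shows that nearby points with small gradients lie on the same floor.

**Lemma 4.2** *Let $\Gamma\ge\varepsilon$ and $B(z,r)\subset\mathcal N$. Suppose that $\|u-z\|\le2^{-10}r$ and $\|g(u)\|,\|g(z)\|\le2^{-9}\Gamma$. Then $z$ and $u$ are joined by a path in $B(z,r/256)$ on which $\|g\|\le\Gamma/32$.*

*Proof* With $2^j\Gamma$ in place of $\Gamma$ and $j$ large, the straight segment is such a path. It suffices to show that the conclusion for $2\Gamma$ implies the conclusion for $\Gamma$.

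The former gives $u\in V(z,2\Gamma,r)$. Apply Lemma 4.1(a) with $\beta=2\Gamma/r$ and $t=2\beta$. Then $\|A_t(u)\|\le2^{-7}\Gamma$. The path $J(\theta A_t(u))$, $0\le\theta\le1$, joins $z$ to $u$. By (4.2), it lies in $B(z,r/256)$ and has $\|g\|\le13\Gamma/512<\Gamma/32$. □

In the rest of this section, $C$ and $C_1\ge1$ denote constants that depend on $\chi$ but not on $K$. We take $K$ sufficiently large in terms of $\chi$.

Call a pair $(x,\rho)$ *admissible* if, with $G=\|g(x)\|$ and $\Gamma=2^{20}G$,

$$\varepsilon\le G\le G_*/K^4,\qquad r\le\rho\le R(\Gamma),\qquad B(x,\rho)\subset\mathcal N .$$

For such a pair write $V=V(x,\Gamma,\rho)$. We have $\beta\le2^{20}L/K^4\le L/(4\chi)$, so (4.3) applies. For every $\ell>0$ it yields

$$|D(u,v)|\le CG\ell\left(\frac\ell\rho+\frac G{L\ell}\right),\qquad u,v\in V\cap B(x,12\ell). \tag{4.4}$$

The central step is that a chord of $V$ can be lengthened with almost no change of direction.

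**Lemma 4.3** *Let $(x,\rho)$ be admissible and $KG/L\le\ell\le\ell'\le\rho/K$. Suppose that $x+\ell u\in V$ with $\|u\|\le2$. Then there is $z=x+\ell'u'\in V$ such that*

$$\|g(z)\|\le2G,\qquad \|u'-u\|\le C_1\left(\frac G{L\ell}+\frac{\ell'}\rho\right). \tag{4.5}$$

*Proof* *Step I. One doubling.* Assume that $\ell'\le2\ell$, and allow $\|u\|\le3$. Put $v=x+\ell u$, $p=x+\ell'u$ and $A=A_{2\beta}$. Define a curve by

$$A(z(\tau))=\tau\,(p-z(\tau)),\qquad z(0)=x,$$

and follow it until either $\tau=L$ or $\|A(z(\tau))\|=G/2$.

While the curve is in $\Omega$, the implicit function theorem applies and gives

$$z'=(H(z)+(2\beta+\tau)I)^{-1}(p-z).$$

The matrix is positive definite, so $\|p-z\|$ is nonincreasing. Consequently,

$$\|z-x\|\le12\ell\le\rho/32,\qquad \|g(z)\|\le G+G/2+24\beta\ell\le2G.$$

The curve thus exists up to the stopping time and lies in $V$. Let $z$ be its endpoint.

If $\tau=L$, then $\|p-z\|\le G/(2L)$. Otherwise, $A(z)$ is a positive multiple of $p-z$, and

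$$\frac G2\|p-z\|=(g(z)-g(x))^T(p-z)+2\beta(z-x)^T(p-z).$$

Substitute $p-z=(\ell'/\ell)(v-x)-(z-x)$ in the first term, and use the identity

$$(g(z)-g(x))^T(a-x)=D(a,x)+D(x,z)-D(a,z)$$

with $a=v$ and $a=z$. By (4.4), in either case

$$\|p-z\|\le C\ell\left(\frac\ell\rho+\frac G{L\ell}\right).$$

*Step II. Iteration.* Apply Step I successively, at least once, along the lengths $\min\{2^i\ell,\ell'\}$. The changes of direction are bounded by two geometric series, whose sum is at most the right side of (4.5). That quantity is at most $2C_1/K\le1$. All intermediate directions therefore have norm at most $3$, as Step I requires. □

Gradient steps either reduce the gradient or produce a chord of descent.

**Lemma 4.4** *Let $(x,\rho)$ be admissible. Let $v_0=x,v_1,\dots,v_m$ be generated by $m\le K^2$ gradient steps. Then $f(v_i)$ is nonincreasing, $v_i\in V$ and $\|g(v_i)\|\le2G$. If also $\|g(v_i)\|>G/2$ for all $i$, then*

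$$v_m=x+\ell u,\qquad \ell=2mG/L,\qquad \|u\|\le1,\qquad g(x)^Tu\le-G/32 .$$

*Proof* Suppose that $\|g(v_j)\|\le2G$ for $j\le i<m$. The polygon up to $v_{i+1}$ lies within $2K^2G/L\le\rho/32$ of $x$. On its last segment, (4.1) gives $\|g\|\le4G$ and $-(4G/r)I\preceq H\preceq LI$. Hence

$$\|g(v_{i+1})\|\le(1+4K^{-4})\|g(v_i)\|,\qquad f(v_{i+1})\le f(v_i)-\frac{\|g(v_i)\|^2}{2L}.$$

Since $(1+4K^{-4})^{K^2}\le2$, the first assertions follow by induction.

Under the additional hypothesis, $f(x)-f(v_m)\ge mG^2/(8L)=G\ell/16$. By (4.3),

$$\ell\,g(x)^Tu=f(v_m)-f(x)-D(v_m,x)\le-G\ell/16+\beta\ell^2\le-G\ell/32. \qquad\square$$

We can now show that gradient steps return quickly from the wall to the floor.

**Lemma 4.5** *Let $G\ge\varepsilon$, $\|g(z)\|\le2G$ and $B(z,3r/2)\subset\mathcal N$. Suppose that*

$$\|p-z\|\le d,\qquad G/L\le d\le r/K^5 .$$

*Then at most $K\log_2(Ld/G)$ gradient steps from $p$ reach $\|g\|\le2^{10}G$. The first such point lies within $13Kd$ of $z$.*

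*Proof* By (4.1), $\|g(p)\|\le3Ld\le G_*/K^4$. Divide the steps into phases. A phase starts at a point $w$ with $G_w=\|g(w)\|>2^{10}G$ and ends when the gradient norm has been halved.

We claim that no phase takes more than $K$ steps. As long as this holds, Lemma 4.4 bounds the total displacement by $\sum2KG_w/L\le12Kd$, and each pair $(w,r)$ is admissible. There are at most $\log_2(Ld/G)$ phases, so the claim proves the lemma.

Let $w$ start the first phase that violates the claim. At the pair $(w,r)$, apply Lemma 4.4 with $m=K$, and then Lemma 4.3 with $\ell'=r/K$. Together with (4.4), they give a point $z'\in V$ with $\|z'-w\|\le3\ell'/2$ and

$$f(z')-f(w)\le-\left(\frac1{32}-\frac CK\right)G_w\ell' .$$

On the other hand, $\|z-w\|\le13Kd\le\ell'/K$. Lemma 4.2, centered at $w$, shows that $z$ belongs to the same set $V$. By (4.4),

$$\begin{aligned}f(z')-f(w)&=g(z)^T(z'-z)+g(w)^T(z-w)+D(z',z)+D(z,w)\\&\ge-4G\ell'-CG_w\ell'/K .\end{aligned}$$

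For large $K$ these two estimates imply $G_w\le256G$, a contradiction. □

**Theorem 4.1** *Suppose that Assumptions 1 and 2 hold, and fix $K$ sufficiently large in terms of $\chi$. Then Algorithm 1 finds a point of $\mathcal L$ satisfying (1.1) after*

$$O\big((1+Q)(1+\log\kappa)\big)$$

*gradient evaluations. The implied constant depends only on $\chi$.*

*Proof* We show that every iteration decreases $f$, so that $x_k\in\mathcal L$ by induction. Write $x=x_k$ and $G=\|g_k\|$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may now depend on $K$.

*Step I. Normalized steps.* The step in Step 3 has length $s=r/(2K^7)$. Along it, (4.1) and Gronwall's inequality give

$$\|H\|\le2\max\{G_*,G\}/r\le2K^7G/r.$$

Thus $f$ decreases by at least $Gs/2\ge G_*r/(4K^{14})$. This is $\Omega(\Delta/Q)$, as one sees by evaluating the quotient in (2.1) at $G_*$.

*Step II. Iterations that extrapolate.* Put $\rho=R(2^{20}G)$. The pair $(x,\rho)$ is admissible. Let $\ell_0<\dots<\ell_m=h$ be the successive values of $\ell$, and write the corresponding points $v$ as $x+\ell_ju_j$. We have

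$$\ell_0<r/K^3\le h\le\rho/K^3,\qquad \Lambda\ge K.$$

By Lemma 4.4, $x+\ell_0u_0\in V$, $\|u_0\|\le1$ and $g(x)^Tu_0\le-G/32$.

Assume that $x+\ell_ju_j\in V$ and $\|u_j\|\le2$. Lemma 4.3 provides $z\in V\cap B(x,3h)$ with $\|g(z)\|\le2G$ and

$$\|p-z\|\le d_j:=C_1\ell_{j+1}\left(\frac G{L\ell_j}+\frac{\ell_{j+1}}\rho\right).$$

The choices of $\Lambda$ and $h$ give

$$\frac GL\le d_j\le C_1\left(\frac{\Lambda G}L+\frac{h^2}\rho\right)=\frac{2C_1r}{K^6}\le\frac r{K^5}.$$

Also, $B(z,3r/2)\subset B(x,2\rho)\subset\mathcal N$. By Lemma 4.5, Step 6 ends within $13Kd_j$ of $z$. By Lemma 4.2 and the inequality $3h+r/256\le\rho/32$, its endpoint belongs to $V$.

Moreover, $\|u_{j+1}-u_j\|\le14Kd_j/\ell_{j+1}$. Summing the geometric series,

$$\|u_{j+1}-u_0\|\le14KC_1\left(\frac1{K^2}+\frac3{K^3}\right)\le\frac CK .$$

In particular $\|u_{j+1}\|\le2$, which closes the induction. By (4.4),

$$f(x_{k+1})-f(x)=h\,g(x)^Tu_m+D(x_{k+1},x)\le-Gh/64 .$$

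Since $\varepsilon\le2^{20}G\le G_*$, this decrease is again $\Omega(\Delta/Q)$.

We have $Ld_j/G\le K\Lambda\le\Lambda^2$, so each pass through Step 6 costs $O(\log\Lambda)$ evaluations. There are at most $1+\log(h/\ell_0)/\log\Lambda$ passes. Both $h/\ell_0$ and $\Lambda$ are at most $\kappa$. The iteration therefore costs $O(1+\log\kappa)$ evaluations.

*Step III. Counting.* The iterations covered by Steps I and II number $O(Q)$. Each increases $\log_2\min\{\|g_k\|,G_*\}$ by at most a constant.

Every other iteration ends in Step 4. It decreases $f$, costs $O(1)$ evaluations, and lowers that logarithm by at least one. Before termination, the logarithm lies between $\log_2\varepsilon$ and $\log_2G_*$. There are thus $O(1+Q+\log\kappa)$ such iterations, and the result follows. □

**Corollary 4.1** *Let Assumption 1 hold, let $L_0,L_1\ge0$, and suppose that $0<b_0:=L_0+L_1\varepsilon\le L$. Within distance $2\varepsilon/b_0$ of $\mathcal L$, let every Hessian eigenvalue either lie in $[L/\chi,L]$ or have modulus at most $L_0+L_1\|g\|$. Then (1.1) is reached after*

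$$O\left(\left(1+\frac{L_0\Delta}{\varepsilon^2}+\frac{L_1\Delta}\varepsilon\right)\left(1+\log\frac L{b_0}\right)\right)$$

*gradient evaluations, with a constant depending only on $\chi$.*

*Proof* Use the profile $b(G)=b_0\max\{1,G/\varepsilon\}\ge L_0+L_1G$, for which $Q=T$. □

The condition $\|H\|\le L_0+L_1\|g\|$ was introduced in [18]. Corollary 4.1 shows that a cluster of arbitrarily many large eigenvalues can be exempted from it at logarithmic cost.

**Corollary 4.2** *Let $F:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be of class $C^2$, with $F$ bounded below and $c(x_0)=0$. Suppose that, for some $\delta>0$, the set $\{\|c\|\le\delta\}$ is compact and the Jacobian $c'$ has full row rank on it. For all sufficiently small $\varepsilon$ and sufficiently large $\sigma$, Algorithm 1 applied to $f=F+\frac\sigma2\|c\|^2$ finds a point with*

$$\|\nabla F+c'^T(\sigma c)\|\le\varepsilon,\qquad \|c\|=O(1/\sigma)$$

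*after $O(\varepsilon^{-2}\log\sigma)$ evaluations of $\nabla f$. The constants are independent of $\varepsilon$ and $\sigma$.*

*Proof* Take $\Delta=F(x_0)-\inf F$. On $\mathcal L$ we have $\|c\|^2\le2\Delta/\sigma$. For large $\sigma$, a neighborhood of $\mathcal L$ of fixed radius therefore lies in $\{\|c\|\le\delta\}$.

On that set, let the singular values of $c'$ lie in $[s_1,s_2]$, where $s_1>0$. From $g=\nabla F+\sigma c'^Tc$ we obtain $\sigma\|c\|=O(1+\|g\|)$. Hence

$$H=\sigma c'^Tc'+E,\qquad \|E\|=O(1+\|g\|).$$

If $\|E\|\le\sigma s_1^2/2$, the spectrum lies in $[-\|E\|,\|E\|]\cup[\sigma s_1^2/2,\,2\sigma s_2^2]$. Otherwise $\|H\|=O(\|E\|)$. Corollary 4.1 thus applies with $L=2\sigma s_2^2$ and with $\chi,L_0,L_1$ independent of $\sigma$. □

With $\sigma=1/\varepsilon$, this gives an $O(\varepsilon)$-KKT point in $O(\varepsilon^{-2}\log(1/\varepsilon))$ evaluations. The penalty method of [12], which covers more general problems, has the bound $\tilde O(\varepsilon^{-3})$ for regular nonconvex constraints. Order $\varepsilon^{-2}$ is known for methods with separate access to the constraints and their Jacobian [4]. Algorithm 1 sees only $\nabla f$.

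## 5 Lower bounds

In this section $c$ and $C$ are positive absolute constants. All the examples start at the origin and satisfy (1.2) on the whole space. They use the technique of chain functions and adaptively chosen coordinates from [2, 3, 15].

We first construct a valley that turns into a new coordinate at regular intervals. Fix $G\in[\varepsilon,G_*]$ such that

$$\Delta\ge16\int_0^GR(s)\,ds. \tag{5.1}$$

Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $s_0\ge1$ bound $|S'|$ and $|S''|$. For parameters $M\ge3$ and $a>0$, put

$$\mu=\frac LM,\qquad h=\max\left\{s_0a,\sqrt{5s_0aR(G)}\right\},\qquad N=\left\lfloor\frac\Delta{4Gh}\right\rfloor-1 .$$

We may assume $N\ge1$, since otherwise the bounds derived from this construction are trivial. Define $\gamma_i(\tau)=S(\tau-i+1)$ for $1\le i\le N$, and $\gamma_i=0$ for $N<i\le2N$. Put $\xi(t)=a\gamma(t/h)\in\mathbb R^{2N}$.

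Let $w(0)=0$ and $w'=-v$, where the positive function $v$ solves

$$v(0)=2G,\qquad v'=-\tfrac14S(t/h-N)\,\frac v{R(v)} .$$

Thus $w'=-2G$ for $t\le Nh$, and $0\le w''\le b(|w'|)/4\le L/2$. Separation of variables and (5.1) give

$$-\inf w\le2Gh(N+1)+4\int_0^{2G}R(s)\,ds\le\Delta.$$

Finally, set

$$P(t,z)=w(t)+\frac\mu2\|z-\xi(t)\|^2 .$$

**Lemma 5.1** *The function $P$ satisfies Assumptions 1 and 2 with $\chi=2M$. Moreover, $\|\nabla P\|>G$ whenever $t\le Nh$.*

*Proof* Assumption 1 follows from $P(0)=0$ and $P\ge w$. At most one $\gamma_i$ varies at a time, so $\|\xi'\|\le1$ and $\|\xi''\|\le1/(5R(G))$.

For $t\le Nh$, we have $\nabla P^T(1,\xi')=-2G$, whence $\|\nabla P\|\ge\sqrt2G$. The Hessian is the sum of $\mu[-\xi',I]^T[-\xi',I]$ and a matrix of norm

$$e=|\nabla_zP^T\xi''|\le\frac{\|\nabla P\|}{5R(G)}\le\frac{b(\|\nabla P\|)}5 .$$

The first summand has spectrum in $\{0\}\cup[\mu,2\mu]$. If $e\le\mu/2$, the spectrum of the sum lies in $[-e,e]\cup[\mu/2,L]$. Otherwise, every eigenvalue has modulus at most $5e$. In both cases (1.2) holds.

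For $t\ge Nh$, the Hessian is $\operatorname{diag}(w'',\mu I)$ and $|w'|\le\|\nabla P\|$. Again (1.2) holds. □

Our first lower bound concerns methods whose iterates satisfy

$$f(x_k)\le f(x_0),\qquad x_{k+1}\in x_0+\operatorname{span}\{g_0,\dots,g_k\}. \tag{5.2}$$

With any monotone line search, this covers ADHCG and the other nonlinear conjugate gradient methods. It also covers memoryless, limited-memory and full BFGS with scalar initial matrices.

**Theorem 5.1** *Let $\chi\ge6$ and $16\le T\le\kappa$. There is a quadratic penalty function satisfying Assumptions 1 and 2, for the power profile with $\alpha=1$, on which every sequence obeying (5.2) needs at least $cT^{3/4}\kappa^{1/4}-2$ iterations to reach (1.1).*

*Proof* Take $f=P$ with $G=\varepsilon$, $M=3$ and $a=2\sqrt{\Delta/\mu}$. Then $a/R(\varepsilon)=\sqrt{12T/\kappa}$. Hence

$$h\le CR(\varepsilon)(T/\kappa)^{1/4},\qquad N\ge cT^{3/4}\kappa^{1/4}-2 .$$

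On the level set, $\|z-\xi(t)\|<a$. Suppose that $k<N$ and that the $k$-th iterate has $z_i=0$ for all $i>k$. Then $\xi_{k+1}(t)<a$, so $t<(k+1/2)h$.

By Lemma 5.1, this iterate violates (1.1). Also, $\xi_i(t)=0$ for $i>k+1$, so the corresponding components of its gradient vanish. Induction using (5.2) completes the proof. □

To handle arbitrary methods, we modify the walls so that they reveal only one turn at a time.

**Theorem 5.2** *Let $\chi$ exceed a suitable absolute constant. Let $b$ be any profile, and let $G\in[\varepsilon,G_*]$ satisfy (5.1). For every deterministic method using values, gradients and Hessians, there is a function satisfying Assumptions 1 and 2 on which it needs at least*

$$\frac{c\,\Delta}{G\sqrt{rR(G)}}-2$$

*queries to reach (1.1).*

*Proof* *Step I. The function.* Choose a smooth odd function $\phi$ with $0\le\phi'\le1$, equal to the identity on $[-2,2]$ and constant on $[3,\infty)$. For $\zeta\in\mathbb R^{2N}$, with the convention $\zeta_0=1$, define

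$$\Phi(\tau,\zeta)=\frac12\|\zeta\|^2+\sum_{i=1}^N\left[\frac12\gamma_i(\tau)^2-\gamma_i(\tau)S(\zeta_{i-1})\phi(\zeta_i)\right].$$

Then $\Phi\ge0$ and $\Phi(0,0)=0$. Its Hessian is bounded by an absolute constant, because it is tridiagonal in $\zeta$ and only one $\gamma_i$ varies at a time. Choose an absolute constant $M\ge\max\{3,2\sup\|\nabla^2\Phi\|\}$, and set

$$\eta=\frac1{3(1+s_0)},\qquad a=\frac{Mr}\eta,\qquad f(t,z)=w(t)+\mu a^2\Phi(t/h,z/a).$$

Assumption 1 holds. Since $a\le h$, we have $\|H\|\le L$. Thus (1.2) holds wherever $\|g\|\ge G_*$.

*Step II. Points with $\|g\|\le G_*$.* At such a point $|\partial_i\Phi|\le\eta$, where, for $1\le i\le N$,

$$\partial_i\Phi=\zeta_i-\gamma_iS(\zeta_{i-1})\phi'(\zeta_i)-\gamma_{i+1}S'(\zeta_i)\phi(\zeta_{i+1}).$$

If $\zeta_i<0$, then $\partial_i\Phi\le\zeta_i$. Hence $\zeta_i\ge-\eta$ for every $i$.

We claim that $\gamma_i=1$ implies $\zeta_i>1/2$. By induction, we may assume that $S(\zeta_{i-1})=1$. If $\zeta_i\le1/2$, then $\partial_i\Phi\le-1/2+s_0\eta<-\eta$, which is impossible.

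If $i\ge2$ and $\gamma_{i-1}(\tau)<1$, then $\gamma_i$ vanishes near $\tau$. So, near our point, each $i$ has either $\gamma_i\equiv0$ or $S(\zeta_{i-1})\equiv1$. It follows that $\partial_i\Phi=\zeta_i-\gamma_i\phi'(\zeta_i)$, and hence $|\zeta_i|<2$.

Therefore $\Phi=\frac12\|\zeta-\gamma\|^2$ and $f=P$ near the point. By Lemma 5.1, (1.2) holds there. The same lemma shows that (1.1) requires $t>Nh$, and hence $\zeta_N>1/2$.

*Step III. The oracle.* Replace $\zeta_i$ in the sum defining $\Phi$ by $e_i^T\zeta$, where $e_1,\dots,e_N\in\mathbb R^{2N}$ are orthonormal. This is an orthogonal change of variables. After the $k$-th query, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $z$-parts of the first $k$ queries.

The factors $S(e_{i-1}^T\zeta)$ with $i>k$ vanish near that query. The answer therefore does not depend on the later choices. All of the first $N$ queries have $e_N^T\zeta=0$, so they violate (1.1). Since $h\le C\sqrt{rR(G)}$, the bound follows. □

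Finally, the logarithm in the case $\alpha=1$ cannot be removed, even when the gap does not close. A logarithmic lower bound for quadratics appears in [11]. The potential used below is modeled on that of [3].

**Theorem 5.3** *Let $\chi\ge11$ and $T\ge C$. For every deterministic first-order method, there is a function satisfying Assumption 1, with all Hessian eigenvalues in $[-b_0,b_0]\cup[L/\chi,L]$, on which it needs at least $cT(1+\log\kappa)$ queries to reach (1.1).*

*Proof* *Step I. The function.* For integers $q\ge1$ and $m\ge2$, put

$$p_j=4^{-\operatorname{dist}(j,2q\mathbb Z)},\qquad \theta=\left(\sum_{j=0}^{2q-1}\frac1{p_jp_{j+1}}\right)^{-1}=\frac{15}{8(16^q-1)}.$$

Choose a smooth nonincreasing function $U$ with $U'(0)=0$, with $U'=-12$ on $(-\infty,-1]\cup[1,4]$, and with $U=0$ on $[5,\infty)$. Fix the boundary values $z_0=5$ and $z_{2q(m+1)}=0$. Write $Y_i=z_{2qi}$ and define

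$$E(z)=\frac12\sum_{j=0}^{2q(m+1)-1}p_jp_{j+1}\left(\frac{z_j}{p_j}-\frac{z_{j+1}}{p_{j+1}}\right)^2+\theta\sum_{i=1}^mU(Y_i).$$

Let $\psi_i(j)$ equal $1$ at $j=2qi$ and vanish for $|j-2qi|\ge2q$. In between, let it be monotone on each side, with increments of modulus $\theta/(p_jp_{j+1})$. Put $u^i_j=p_j\psi_i(j)$.

For $1\le i\le m$, we have $\|u^i\|\le2$, and telescoping gives

$$\nabla E^Tu^i=\theta\,\big(2Y_i-Y_{i-1}-Y_{i+1}+U'(Y_i)\big). \tag{5.3}$$

Also, $E\ge0$, and the point $\bar z=5u^0$ satisfies $E(\bar z)\le Cm\theta$.

*Step II. The spectrum.* Let $W$ be the Hessian of the quadratic part. Each edge contributes $(2z_j-z_{j'}/2)^2$ to $z^TWz$, where $j'$ is the endpoint closer to $2q\mathbb Z$. Consequently $0\preceq W\preceq10I$.

On the subspace $Y_1=\dots=Y_m=0$, keep one such edge for each $j\notin2q\mathbb Z$. The triangle inequality gives $z^TWz\ge\frac94\|z\|^2$. On the $m$-dimensional span of $u^1,\dots,u^m$, we have $z^TWz\le4\theta\|z\|^2$.

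By the Courant–Fischer theorem, the spectrum of $W$ lies in $[0,4\theta]\cup[9/4,10]$. Put $C_2=4+\sup|U''|$. If $C_2\theta\le1$, the spectrum of $\nabla^2E$ lies in $[-C_2\theta,C_2\theta]\cup[1,11]$.

*Step III. Small gradients.* Suppose that $\|\nabla E\|\le\theta/2$. The parenthesis in (5.3) then has modulus at most one. Evaluating it at a minimizing index shows that all $Y_i>-1$.

Assume that $Y_m<1$, and let $i<m$ be the last index with $Y_i\ge1$. Equation (5.3) at $i+1$ gives

$$Y_i\le2Y_{i+1}-Y_{i+2}+1<4.$$

Thus $i\ge1$, and (5.3) at $i$ gives $Y_{i-1}\le2Y_i-Y_{i+1}-11<-2$. This contradiction shows that $Y_m\ge1$.

*Step IV. Scaling.* Take the least $q$ with $C_2\theta\le1/\kappa$. Then $\theta\ge c/\kappa$ and $q\ge c(1+\log\kappa)$. Set

$$a=\frac{22\varepsilon}{L\theta},\qquad f(x)=\frac{La^2}{11}E(\bar z+x/a).$$

The spectrum of $\nabla^2f$ is as required, and (1.1) is equivalent to $\|\nabla E\|\le\theta/2$. Since $f(0)\le Cm\varepsilon^2/b_0$, Assumption 1 holds for some integer $m\ge\max\{2,cT\}$.

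If $z_j=0$ for all $j>k$, then $\partial_jE=0$ for all $j>k+1$. Embed the problem in a larger space, which adds only zero eigenvalues. As in Theorem 5.2, choose the coordinate directions with index at least $2q$ one per query, orthogonally to all queries so far. Then $Y_m=0$ during the first $2q(m-1)$ queries, which proves the bound. □

**Corollary 5.1** *Consider a power profile with $\alpha\ge1$ and $\kappa\ge2$. Let $\chi$ and $T$ exceed suitable absolute constants. Let $N_*$ be the least number of evaluations with which a deterministic first-order method reaches (1.1), in every dimension, for all functions satisfying Assumptions 1 and 2. With $Q$ given by (2.2),*

$$c\max\{Q,\;T\log\kappa\}\le N_*\le C_\chi\,Q\log\kappa,$$

*where $C_\chi$ depends only on $\chi$. In particular, $N_*=\Theta(T\log\kappa)$ for $\alpha=1$ and fixed $\chi$.*

*Proof* Apply Theorems 4.1, 5.2 and 5.3. In Theorem 5.2, take $G=\varepsilon$ if $\alpha\le3$ and $G=G_*$ otherwise. In both cases $\int_0^GR\le2\varepsilon^2/b_0$, so (5.1) holds for $T\ge32$. □

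## 6 Conclusions

A gap in the Hessian spectrum can be exploited without convexity and without any assumption on the eigenvectors. When the large eigenvalues form one cluster of fixed relative width, the benefit is determined by how fast the small eigenvalues grow with the gradient. Linear growth costs only a logarithm of $\kappa$. Each faster power costs a power of $\kappa$, whose exponent we have identified. Descent conjugate gradient methods remain polynomially sensitive to $\kappa$ even under linear growth, which gives a worst-case answer to the question raised in [13].

Several points remain open. For $\alpha>1$, the upper and lower bounds differ by a factor of at most $\log\kappa$. The oracle lower bounds cover only deterministic methods, and we have not determined the dependence on $\chi$. Algorithm 1 requires $L$, $\chi$ and the profile as input. Its constants were chosen for the proofs, and it has not been tested numerically.
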